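# Weight Decay Selects Binary Weights: An Asymptotic Solution of the Universal-AND Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU layer trained to compute all pairwise ANDs of sparse inputs has been observed to learn dense weights that take only two values. Why this happens, and why those values appear, was left open.

We solve the model at its global optimum, for a case-balanced squared loss with weight decay. Exactly $s\ge2$ inputs are active, $s$ is fixed, and the numbers of inputs and neurons tend to infinity at any relative rate. At any fixed, suitably scaled weight decay below an explicit threshold, every near-optimal network has the same form, apart from a vanishing share of its squared weight norm. Each neuron has two weight values and computes the NOR of a quasirandom set of inputs, so the layer is a Bloom filter. We determine the relative weights, their proportions, the bias and the readout. As weight decay weakens, the proportion of upper weights tends to $1-1/(2s-2)$. For $s=3$ this is the reported value $0.75$. Above the threshold, the optimal output is additive.

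The proof rests on a sharp inequality for the pairwise interaction that one ReLU can produce. For $s\ge4$ it uses a recent hypergraph theorem of Lebedev.

## 1 Introduction

A network performs **compressed computation** when it evaluates more non-linear functions than it has neurons. Theory has mostly studied this by designing circuits and counting the neurons they need. For interpretability we also need to know which of the many working circuits the training objective prefers.

Newgas [1] investigated this experimentally for the **Universal-AND problem**, which asks for the AND of every pair of $m$ sparse inputs. The trained models did not use the sparse constructions of the theory. They formed a dense **Binary Weighted Circuit**, in which each weight equals $u>0$ with probability $p$ and $l<0$ otherwise, apparently at random. With more active inputs, the models often became additive instead. That paper compares the dense and sparse circuits approximately, and lists the observed parameter values as unexplained.

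We derive the circuit from the objective. The comparison is against all weight matrices, with no assumption of symmetry, randomness or boundedness.

| | $p$ | $u:l$ |
|---|---|---|
| Proved, in the limit of weak weight decay | $1-\frac1{2s-2}$ | $1:-(2s-3)$ |
| The same, at $s=3$ | $0.75$ | $1:-3$ |
| Representative values in [1] ($s=3$, $m=100$) | $0.75$ | $1:-2.5$ |

For fixed $s$ and $m\to\infty$, we prove:

- The least weight norm needed for Universal-AND, with its exact leading constant. Every network attaining it is asymptotically a Binary Weighted Circuit, up to sign flips of neurons (Theorem 1).
- The phase diagram of near-global minimizers, with binary, additive and constant phases. The width may grow arbitrarily slowly, so this covers heavy compression (Theorem 2).
- A sharp inequality for one ReLU neuron, whose equality case explains the two values (Theorem 3).
- That circuits with vanishing connection density cost unboundedly more. The binary circuit also has the best possible error, up to an absolute constant, at growing widths $o(m^2)$ (Proposition 6).

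## 2 Related Work

Hänni et al. [2, *Mathematical Models of Computation in Superposition*] introduce Universal-AND and give sparse and Gaussian constructions. Adler and Shavit [3] bound neuron and parameter counts. Li et al. [4] find sharp dimension thresholds for gates that read a Gaussian code. These results concern what can be computed and do not identify the optimum of a training objective.

Gibson [5, *Neural Networks learn Bloom Filters*] and Ferreira da Silva and Heimersheim [6] find binary codes in networks trained on other sparse tasks. The Bloom filter interpretation of learned codes appears in [5]. Like [1], these works reverse-engineer trained models. We know of no earlier proof that the objective of a compressed computation model forces two-valued weights.

Morwani et al. [7, *Feature Emergence via Margin Maximization*] characterize optimal networks for algebraic tasks by using duality to reduce to a single neuron; see also Bach [8]. We follow that strategy. The single-neuron problem here is different, and solving it is our main step.

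Ahlswede and Katona [9] maximize the sum of squared degrees of a graph, and Lebedev [10] does so for hypergraphs. We use their bound and prove the equality cases we need. For $s=2$, our inequality is closely related to the bound of distance variance by variance [11].

## 3 Background and Setup

Fix $s\ge2$ and put $n=s-1$. An input $v\in\{0,1\}^m$ has exactly $s$ ones. The model has $d$ neurons and one output for each ordered pair $i\ne j$:
$$y_k=\operatorname{ReLU}(w_k\cdot v+b_k),\qquad z_{ij}=c_{ij}+\sum_{k=1}^d r_k(i,j)\,y_k .$$
We set $r_k(i,i)=0$. The matrices $W$ and $R$ collect the $w_k$ and the $r_k$.

For $h=0,1,2$, let $\mathbb E_h$ average over triples $(i,j,v)$ with $i\neq j$ and $v_i+v_j=h$. As in [1], these three cases are weighted equally. Define
$$\|z\|_L^2=\frac13\sum_{h=0}^2\mathbb E_h z_{ij}^2,\qquad L=\|z_{ij}-v_iv_j\|_L^2 .$$
The **cost** and the training objective are
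$$\Omega=\frac{\|W\|_F^2+\|R\|_F^2}{2m^{3/2}},\qquad J=L+\lambda\Omega .$$
Theorem 1 shows that $m^{3/2}$ is the right scale. Penalizing the biases as well changes nothing (Appendix A.1).

Unmarked norms and the brackets $\langle\cdot,\cdot\rangle$ are averages, so $\|w\|^2=m^{-1}\sum_iw_i^2$ and $\|r\|^2=m^{-2}\sum_{i,j}r(i,j)^2$. Then $\Omega=\sum_k\Omega_k$, where
$$\Omega_k=\tfrac12\big(m^{-1/2}\|w_k\|^2+m^{1/2}\|r_k\|^2\big)\ \ge\ \mu_k:=\|w_k\|\,\|r_k\| .$$
Limits are taken as $m\to\infty$. Implied constants may depend on $s$ and other fixed parameters, but not on $m$, $d$ or the network.

## 4 Method

We track two statistics of the output, its **slope** and its **interaction**:
$$\alpha(z)=\mathbb E_1z-\mathbb E_0z,\qquad \kappa(z)=\mathbb E_2z-2\mathbb E_1z+\mathbb E_0z .$$
They equal $\alpha$ and $\kappa$ for the noiseless output
$$z^{\gamma,\alpha,\kappa}_{ij}=\gamma+\alpha(v_i+v_j)+\kappa v_iv_j .$$
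We ask how much of each statistic one neuron can supply per unit of cost.

Describe a neuron by its bias $b$ and a square-integrable random variable $X$, which represents a randomly chosen weight. For independent copies $X_1,\dots,X_s$, put $f=\operatorname{ReLU}(X_1+\dots+X_s+b)$. Its first two Hoeffding components [12] are
$$g_1(x)=\mathbb E[f\mid X_1=x]-\mathbb Ef,$$
$$g_2(x,x')=\mathbb E[f\mid X_1=x,X_2=x']-g_1(x)-g_1(x')-\mathbb Ef .$$
The variables $g_1(X_i)$ and $g_2(X_i,X_j)$, $i<j$, are mutually orthogonal projections of $f$. We write $\|g_1\|,\|g_2\|$ for their $L^2$ norms.

We need one external result. Let $\varphi(\pi)=\pi^{2-1/n}-\pi^2$.

**Theorem A** ([9] for $n=2$; [10, Theorem 1.1 and the proof of Corollary 1.2] for $n\ge3$). *Fix $n\geq2$. In an $n$-uniform hypergraph with $M$ vertices and edge density $\pi$, the degrees divided by $\binom{M-1}{n-1}$ have variance at most $\max\{\varphi(\pi),\varphi(1-\pi)\}+o(1)$, uniformly as $M\to\infty$.*

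The difference $\varphi(\pi)-\varphi(1-\pi)$ is concave on $[\frac12,1]$ and vanishes at both ends, so it is nonnegative there. Hence every symmetric $[0,1]$-valued function $F(X_1,\dots,X_n)$ with mean $\pi$ satisfies
$$\operatorname{Var}\,\mathbb E[F\mid X_1]\le\varphi(\bar\pi),\qquad \bar\pi=\max\{\pi,1-\pi\}. \tag{1}$$
To see this, label $M$ vertices by independent copies of $X$, keep each $n$-set independently with probability $F$, and let $M\to\infty$. The density and degree variance converge in probability to $\pi$ and the left side of (1). For $n=1$, (1) is just $\operatorname{Var}F\le\pi(1-\pi)$.

## 5 Results

### 5.1 The Binary Weighted Circuit

Given $\alpha$ and $\kappa\ne0$, let $q$ be the unique solution in $(0,\frac1{2n}]$ of
$$4n\alpha^2q^2=\kappa^2(1-q)(1-2nq). \tag{2}$$
Put $p=1-q$ and
$$u=\sqrt{q/p},\qquad l=-\sqrt{p/q},\qquad b_*=-(nu+l),$$
$$\beta=p^{n-1}\sqrt{pq},\qquad N=\sqrt{2\alpha^2p^{-2n}+\kappa^2\beta^{-2}} .$$

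For $P\subseteq[m]$, let $\psi_P$ equal $u$ on $P$ and $l$ elsewhere. On inputs with $s$ ones,
$$\operatorname{ReLU}(\psi_P\cdot v+b_*)=(pq)^{-1/2}\,\mathbf 1[\text{no input outside }P\text{ is active}]. \tag{3}$$
So this neuron is a NOR gate. Its associated readout is
$$r_P(i,j)=\alpha p^{-n}\big(\psi_P(i)+\psi_P(j)\big)+\kappa\beta^{-1}\psi_P(i)\psi_P(j).$$

Call neuron $k$ **$\varepsilon$-binary** if $\mu_k>0$ and, for some set $P_k$, each of
$$\Big|\frac{|P_k|}m-p\Big|,\qquad \Big\|\frac{w_k}{\|w_k\|}-\psi_{P_k}\Big\|,\qquad \Big|\frac{b_k}{\|w_k\|}-b_*\Big|,\qquad \Big\|\frac{r_k}{\|r_k\|}-\frac{r_{P_k}}N\Big\|$$
is at most $\varepsilon$. When $\alpha=0$, and only then, we allow $(w_k,b_k)$ to be replaced by its **mirror** $(-w_k,-b_k)$.

A sequence of networks is **asymptotically binary** if, for some $\varepsilon_m\to0$, the $\varepsilon_m$-binary neurons carry a $1-o(1)$ share of $\Omega$.

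Draw one of these neurons with probability proportional to $\Omega_k$. The sequence is **quasirandom** if, for every fixed $g$ and all but an $o(1)$ fraction of tuples $(i_1,\dots,i_g)$, the events $i_1\in P_k,\dots,i_g\in P_k$ have joint law within $o(1)$ of independent events of probability $p$.

**Theorem 1 (the cheapest circuit).** *Fix $s\geq 2$, $\gamma$, $\alpha$ and $\kappa\ne0$.*

*(a) For any widths $d\to\infty$, there are networks with $\|z-z^{\gamma,\alpha,\kappa}\|_L^2=O(1/d)$ and $\Omega\le N+o(1)$.*

*(b) Networks of any widths with $\alpha(z)\to\alpha$ and $\kappa(z)\to\kappa$ have $\Omega\ge N-o(1)$. If $\Omega\to N$, they are asymptotically binary.*

*(c) If, in addition to $\Omega\to N$, the variance of $z$ under $\mathbb E_0$ tends to zero, the networks in (b) are quasirandom.*

Universal-AND is the case $(\alpha,\kappa)=(0,1)$. Here
$$p=1-\frac1{2s-2},\qquad u:l:b_*=1:-(2s-3):(s-2),$$
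and the least value of $\|W\|_F^2+\|R\|_F^2$ compatible with vanishing loss is
$$\big(2\sqrt{2s-2}\;p^{3/2-s}+o(1)\big)\,m^{3/2}.$$

### 5.2 The Phase Diagram

Set
$$\lambda_1=\frac{\sqrt2}{9\,(2\sqrt{s-1}-1)},\qquad \lambda_2=\frac{\sqrt2}3 .$$
For $0<q<\frac1{2n}$ and $p=1-q$, define
$$x=\sqrt{\frac{1-2nq}{np}},\qquad \Delta=2q(3-2x)+3px(2-x),\qquad \lambda(q)=\frac{p^n\sqrt{2(1-2nq)}}{3n\Delta}.$$

**Theorem 2 (the optimal network).** *Fix $s\ge2$ and $\lambda>0$, and let $m,d\to\infty$ at any relative rate. Take any networks with $J\le\inf J+o(1)$, the infimum being over networks of the same size. Then $\|z-z^{\gamma,\alpha,\kappa}\|_L\to0$, where $\gamma=(1-\kappa)/3-\alpha$ and:*

1. ***Binary phase, $\lambda<\lambda_1$.*** *The map $q\mapsto\lambda(q)$ is a decreasing bijection from $(0,\frac1{2n})$ to $(0,\lambda_1)$. At the solution of $\lambda(q)=\lambda$,*
$$\alpha=\frac{px(3-2x)}\Delta,\qquad \kappa=\frac{2q(3-2x)}\Delta .$$
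*The networks are asymptotically binary and quasirandom with this $q$, and no mirroring is needed.*
2. ***Additive phase, $\lambda_1\le\lambda<\lambda_2$.*** *Here $\kappa=0$ and $\alpha=\frac12(1-\lambda/\lambda_2)$.*
3. ***Constant phase, $\lambda\ge\lambda_2$.*** *Here $\alpha=\kappa=0$.*

*If instead $\lambda\to0$, $\lambda d\to\infty$ and $J\le\inf J+o(\lambda)$, then $L\to0$ and the networks are asymptotically binary and quasirandom with $(\alpha,\kappa)=(0,1)$.*

The proportion $p$ is insensitive to mild weight decay. At $s=3$, moving $p$ from $0.75$ to $0.76$ already shrinks $\kappa$ from $1$ to about $0.65$. Also, $\lambda_1$ decreases to zero with $s$. Raising $s$ at fixed $\lambda<\lambda_2$ therefore produces an additive model, in qualitative agreement with [1].

### 5.3 Readout Weights

For a pair of inputs, [1] sorts neurons into classes A, B1, B2 and C, with weights $(u,u)$, $(u,l)$, $(l,u)$ and $(l,l)$. By quasirandomness, for almost all pairs these classes have limiting shares $p^2,pq,pq,q^2$.

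For Universal-AND their readouts are proportional to $u^2,ul,ul,l^2$. The class totals are therefore proportional to $1,-1,-1,1$. This is the combination $\mathrm A+\mathrm C-\mathrm{B1}-\mathrm{B2}$ found in [1]. The observed relation $pu+ql\approx0$ also follows.

### 5.4 The Best Neuron

Both theorems rest on the following inequality.

**Theorem 3.** *Let $1-\frac1{2n}\le p\le1$ and $q=1-p$, and put*
$$\theta=\frac{1-2nq}{2np},\qquad \Lambda=\frac{p^{2n-1}}{2n}.$$
*For every square-integrable $X$ and every $b$,*
$$Q(X,b):=\theta\|g_1\|^2+\|g_2\|^2\le\Lambda\operatorname{Var}X .$$

*Suppose $p<1$. Let $X_*$ equal $u=\sqrt{q/p}$ with probability $p$ and $l=-\sqrt{p/q}$ otherwise, and let $b_*=-(nu+l)$. Subject to $\mathbb EX^2=1$, the value $Q=\Lambda$ is attained exactly at $(X_*,b_*)$ and, if $\theta=0$, at $(-X_*,-b_*)$. Every sequence with $\mathbb EX^2=1$ and $Q\to\Lambda$ approaches this set of maximizers, with laws compared in the quadratic Wasserstein distance.*

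## 6 Analysis

### 6.1 Neuron Analysis

We prove Theorem 3.

**Step 1: a ReLU is an integral of thresholds.** Let $Z=X_1+\dots+X_n$. For real $t$, define
$$F_t=\mathbf 1[t+Z+b>0],\qquad \pi(t)=\mathbb EF_t,\qquad k_t(x')=\mathbb E[F_t\mid X_1=x']-\pi(t).$$
Put $\chi_t(x)=\mathbf 1[x>t]-\Pr(X>t)$. Every Lipschitz function $H$ satisfies $H(x)-\mathbb EH(X)=\int\chi_t(x)H'(t)\,dt$. Applying this to the conditional means of $f$ gives
$$g_1(x)=\int\chi_t(x)\pi(t)\,dt,\qquad g_2(x,x')=\int\chi_t(x)k_t(x')\,dt .$$

The covariance kernel of the $\chi_t$ is nonnegative:
$$K(t,t')=\mathbb E\chi_t(X)\chi_{t'}(X)=\Pr(X\le\min\{t,t'\})\Pr(X>\max\{t,t'\}).$$
Its marginal $\tau(t)=\int K(t,t')\,dt'=\mathbb E[(X-\mathbb EX)\mathbf 1_{X>t}]$ has integral $\operatorname{Var}X$.

Let $\xi_t=(\sqrt\theta\,\pi(t),k_t)\in\mathbb R\oplus L^2$. Fubini's theorem applies because $\int|\chi_t(x)|\,dt\le\mathbb E|x-X|$. It gives $Q=\iint K(t,t')\langle\xi_t,\xi_{t'}\rangle\,dt\,dt'$, and hence
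$$\Lambda\operatorname{Var}X-Q=\int\tau(t)\big(\Lambda-\|\xi_t\|^2\big)dt+\frac12\iint K(t,t')\|\xi_t-\xi_{t'}\|^2\,dt\,dt' . \tag{4}$$

**Step 2: the bound.** By (1), $\|\xi_t\|^2\le\Psi(\pi(t))$, where $\Psi(\pi)=\theta\pi^2+\varphi(\bar\pi)$. We have $\Psi(\pi)\le G(\bar\pi^{1/n})$ for
$$G(y)=\theta y^{2n}+y^{2n-1}(1-y),\qquad G'(y)=(2n-1)y^{2n-2}(1-y/p).$$
So $G$ has its unique maximum on $[0,1]$ at $p$, with $G(p)=\Lambda$. Both terms of (4) are therefore nonnegative, which proves the inequality.

From now on let $p<1$. Note that $p^n\ge\frac12$, strictly if $n\ge2$. The equality $\Psi(\pi)=\Lambda$ requires $\pi=p^n$, or else $\theta=0$ and $\pi=1-p^n$.

For $(X_*,b_*)$ we have $f=(pq)^{-1/2}\prod_i\mathbf 1[X_i=u]$, so
$$g_1(x)=p^nx,\qquad g_2(x,x')=\beta xx'\qquad(x,x'\in\{u,l\}). \tag{5}$$
Thus $Q=G(p)=\Lambda$. Mirroring changes $f$ by an additive function, so it preserves the second Hoeffding component. The mirror is therefore also a maximizer when $\theta=0$.

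**Step 3: equality forces two values.** Suppose $\mathbb EX^2=1$ and $Q=\Lambda$. Then $\operatorname{Var}X=1$ and $\mathbb EX=0$. Let $I$ be the interior of the convex hull of the support of $X$. Since $K>0$ on $I\times I$, (4) shows that $\xi_t$ is almost everywhere constant on $I$, with squared norm $\Lambda$.

If $\theta>0$, this gives $\pi(t)=p^n$ almost everywhere on $I$.

If $\theta=0$, suppose that two distinct values $p^n$ and $1-p^n$ both occur on sets of positive measure. Choose corresponding $t,t'$ with $k_t=k_{t'}$ and $\|k_t\|^2=\Lambda$. The function $(F_t+F_{t'})/2$ has mean $\frac12$, so (1) gives $\Lambda\le\Psi(\frac12)<\Lambda$. Hence only one value occurs. Mirroring if necessary, we may take it to be $p^n$.

In both cases monotonicity gives $\pi=p^n\in(0,1)$ on all of $I$. So $I$ is bounded, say $I=(l',u')$. The variable $Z$ has no mass in $(-b-u',-b-l')$ and has mass on both sides of this interval.

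The interval has length $u'-l'$ and lies in $[nl',nu']$. It avoids the points $nu'-j(u'-l')$, $0\le j\le n$, since they are in the support of $Z$. It must therefore be the gap between two consecutive such points:
$$-b-l'=nu'-j(u'-l')\qquad\text{for some }0\le j\le n-1. \tag{6}$$
If $X$ had a support point $x\in(l',u')$, then $x+jl'+(n-1-j)u'$ would be a support point of $Z$ inside this gap. So $X$ takes exactly two values. For $t\in I$, $F_t$ indicates that at most $j$ of its $n$ arguments take the lower value.

**Step 4: equality forces a NOR gate.** We show that $j=0$. Suppose $j\ge1$, so that $n\ge2$.

Let the probability of the lower value vary as $\eta=\sin^2\omega$. Put $\pi_j=\Pr(\operatorname{Bin}(n,\eta)\le j)$, $a=2j+1$ and $a'=2n-a$. Then
$$\rho_j:=-\frac{d\pi_j}{d\omega}=2n\binom{n-1}j\sin^a\omega\,\cos^{a'}\omega .$$
For the threshold function at level $j$, the left side of (1) is
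$$\eta(1-\eta)\Pr(\operatorname{Bin}(n-1,\eta)=j)^2=(\rho_j/2n)^2 .$$
Regard $\rho_j$ as a smooth function of the mean $\pi_j\in(0,1)$, and do the same for $\rho_0$. Since $(\rho_0/2n)^2=\varphi$, inequality (1) gives $\rho_j\le\rho_0$ on $[\frac12,1)$. Step 3 gives equality at $p^n>\frac12$. So $\rho_j-\rho_0$ has a local maximum, equal to zero, at $p^n$.

Put $U=a\cot\omega-a'\tan\omega$. Differentiation with respect to the mean gives
$$\rho_j'=-U,\qquad \rho_j''=-H_j(U)/\rho_j,$$
where
$$H_j(U)=\frac a{\sin^2\omega}+\frac{a'}{\cos^2\omega}=4n+\frac{nU^2+(n-a)U\sqrt{U^2+4aa'}}{aa'} .$$
The last equality uses $a\cot\omega+a'\tan\omega=\sqrt{U^2+4aa'}$.

At $p^n$ the two curves share their value $\rho$ and their first derivative. They therefore share $U$, which the curve $\rho_0$ shows to be $(1-2nq)/\sqrt{pq}\ge0$. For $j\ge1$ we have $aa'\ge2n-1$ and $n-a<n-1$. There are two cases.

- If $U>0$, then $H_j(U)<H_0(U)$, so $(\rho_j-\rho_0)''>0$.
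- If $U=0$, the second derivatives agree. Also $\rho_j'''=-4nH_j'(0)/\rho^2$, and $H_j'(0)=2(n-a)/\sqrt{aa'}<H_0'(0)$. So the third derivatives differ.

Both cases contradict a local maximum. Hence $j=0$, and $\pi=p^n$ gives $\Pr(X=u')=p$. Mean zero and variance one give $(u',l')=(u,l)$, and (6) gives $b=b_*$.

**Step 5: stability.** Let $\mathbb EX_\nu^2=1$ and $Q(X_\nu,b_\nu)\to\Lambda$. Then $\int\tau_\nu=\operatorname{Var}X_\nu\to1$.

The function $\Psi$ is continuous and is less than $\Lambda$ at $0$ and $1$. By Markov's inequality, $|t+b_\nu|>T$ implies that $\pi_\nu(t)$ is within $n/T$ of $0$ or $1$. For a large fixed $T$, (4) therefore gives
$$\int_{|t+b_\nu|>T}\tau_\nu(t)\,dt\to0 .$$

The function $\tau_\nu$ is unimodal about $\mathbb EX_\nu\in[-1,1]$ and has integral at most one. Thus $\tau_\nu(t)\le1/|t-\mathbb EX_\nu|$. Almost all its mass lies within $T$ of $-b_\nu$, so the $b_\nu$ are bounded. For some fixed $T'\ge1$, the formula for $\tau$ now gives
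$$\mathbb E(|X_\nu|-T')_+^2\le\int_{|t|>T'}\tau_\nu(t)\,dt\to0 .$$

Hence the $X_\nu^2$ are uniformly integrable. Every subsequence has a further subsequence on which $b_\nu$ converges and the $X_\nu$, realized as quantile functions, converge in $L^2$. As ReLU is Lipschitz, $f$ and its projections converge in $L^2$ too. The limit has $\mathbb EX^2=1$ and $Q=\Lambda$, so Steps 3 and 4 identify it. ∎

### 6.2 Circuit Analysis

For a neuron with $\mu_k>0$, write $\hat w_k=w_k/\|w_k\|$, $\hat b_k=b_k/\|w_k\|$ and $\hat r_k=r_k/\|r_k\|$. Let $g_{1,k}(i)$ and $g_{2,k}(i,j)$ be the Hoeffding components for bias $\hat b_k$ and a uniformly chosen entry of $\hat w_k$, evaluated at entries $i$ and $j$.

For constants $A,B$, put
$$D_k(i,j)=\tfrac A2\big(g_{1,k}(i)+g_{1,k}(j)\big)+Bg_{2,k}(i,j).$$
By orthogonality, $\|D_k\|^2=\frac{A^2}2\|g_{1,k}\|^2+B^2\|g_{2,k}\|^2$. Theorem 3 with $p=1$ gives
$$\|g_{1,k}\|^2+2n\|g_{2,k}\|^2\le1 . \tag{7}$$

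**Lemma 4.** *Every network satisfies*
$$A\alpha(z)+B\kappa(z)=\sum_k\mu_k\langle\hat r_k,D_k\rangle+O(m^{-1/2})\,\Omega .$$

*Proof.* Output biases and neurons with $\mu_k=0$ contribute nothing. For any other neuron, let $\bar y_{aa'}(i,j)$ be its mean activation given $v_i=a$ and $v_j=a'$. Its contributions to $\alpha(z)$ and $\kappa(z)$ are the averages, over $i\ne j$, of $r_k(i,j)$ times
$$\tfrac12(\bar y_{10}+\bar y_{01})-\bar y_{00}\qquad\text{and}\qquad \bar y_{11}-\bar y_{10}-\bar y_{01}+\bar y_{00}, \tag{8}$$
respectively.

In each conditional mean, the other active indices are sampled without replacement from $[m]\setminus\{i,j\}$. Couple them with independent uniform indices so that the samples differ with probability $O(1/m)$. In either sample, each selected weight has second moment $O(\|w_k\|^2)$.

By the Lipschitz property and Cauchy–Schwarz, switching samples changes $\bar y_{aa'}$ by $O(m^{-1/2})\|w_k\|$, uniformly in $i,j,b_k$. After the switch, the expressions in (8) equal $\|w_k\|$ times $\frac12(g_{1,k}(i)+g_{1,k}(j))$ and $g_{2,k}(i,j)$. Including the diagonal in the average changes it by $O(\mu_k/m)$, by (7). Sum over $k$. ∎

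Extend $N$ to $\kappa=0$ by $N=\sqrt2|\alpha|$.

**Lemma 5.** *For all $\gamma,\alpha,\kappa$, there is a random network of width $d$ with $\mathbb Ez=z^{\gamma,\alpha,\kappa}$, variance $O(1/d)$ at every input and output, and $\mathbb E\Omega\le N$.*

*Proof.* Set $c_{ij}=\gamma$. If $N=0$, use zero weights. Otherwise put $\sigma^2=N\sqrt m/d$.

For $\kappa\ne0$, place each index in each $P_k$ independently with probability $p$. Use
$$w_k=\sigma\psi_{P_k},\qquad b_k=\sigma b_*,\qquad r_k(i,j)=r_{P_k}(i,j)/(\sigma d)\quad(i\ne j).$$
The entries of $\psi=\psi_{P_k}$ are independent, with mean zero and variance one. By (3),
$$\mathbb E[\psi(i)y_k]=\sigma p^nv_i,\qquad \mathbb E[\psi(i)\psi(j)y_k]=\sigma\beta v_iv_j .$$
This gives the required mean.

For $\kappa=0$, give each neuron an independent uniform sign vector $\psi$. Use $w_k=\sigma\psi$, $b_k=\sigma s$ and $r_k(i,j)=\alpha(\psi(i)+\psi(j))/(\sigma d)$. The ReLU then acts linearly, and the mean is again correct.

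In both cases an output is $\gamma$ plus $d$ independent terms of size $O(1/d)$. Finally, $\mathbb E\|w_k\|^2=\sigma^2$ and $\mathbb E\|r_k\|^2\le N^2/(\sigma d)^2$, so $\mathbb E\Omega_k\le N/d$. ∎

**Proof of Theorem 1(a).** In Lemma 5, the variables $d\,\Omega_k$ are independent and bounded. So $\Omega\le N+o(1)$ with probability tending to one. By Markov's inequality, the error is $O(1/d)$ with probability at least $\frac12$.

**Proof of Theorem 1(b).** Choose
$$A=\frac{2\alpha}{Np^{2n}},\qquad B=\frac{\kappa}{N\beta^2}. \tag{9}$$
Then $A\alpha+B\kappa=N$, and (2) says that $A^2/(2B^2)=\theta$. In particular, $\theta=0$ exactly when $\alpha=0$. Since $\Lambda=\theta p^{2n}+\beta^2$, we also have $B^2\Lambda=1$.

Write $Q_k$ for the value of $Q$ at the normalized neuron $k$. Theorem 3 gives $\|D_k\|^2=Q_k/\Lambda\le1$. Lemma 4 then gives $N-o(1)\le(1+o(1))\Omega$, which is the lower bound.

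Suppose $\Omega\to N$. Then
$$N-o(1)=\sum_k\mu_k\langle\hat r_k,D_k\rangle\le\sum_k\mu_k\le\sum_k\Omega_k=N+o(1).$$
So $\sum_k(\Omega_k-\mu_k)\to0$. Outside a set of neurons of total cost $o(1)$, we have $\langle\hat r_k,D_k\rangle\to1$ uniformly. For the neurons that remain, $Q_k\to\Lambda$ and $\|\hat r_k-D_k\|\to0$.

Apply the stability statement of Theorem 3, mirroring neurons where needed if $\alpha=0$. With $P_k=\{i:\hat w_k(i)>0\}$, we obtain, uniformly,
$$|P_k|/m\to p,\qquad \|\hat w_k-\psi_{P_k}\|\to0,\qquad \hat b_k\to b_* .$$
The Hoeffding components are projections of the neuron's output on $[m]^s$, which depends Lipschitz continuously in $L^2$ on $(\hat w_k,\hat b_k)$. By (3) and (5),
$$\|g_{1,k}-p^n\psi_{P_k}\|\to0,\qquad \|g_{2,k}-\beta\,\psi_{P_k}\otimes\psi_{P_k}\|\to0 . \tag{10}$$
Mirroring does not affect $g_{2,k}$, and is used only when $A=0$. Substituting (9) gives $\|D_k-r_{P_k}/N\|\to0$. This proves (b).

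**Proof of Theorem 1(c).** Draw indices $i,j,e_0,e_1,e_0',e_1'$ and $s-2$ further indices, all independently and uniformly. Let $y_k(e,e')$ be the ReLU of $b_k$ plus the weights at $e,e'$ and the further indices. Put
$$\Xi=\sum_kr_k(i,j)\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}y_k(e_a,e'_{a'}).$$
The inner sum is independent of $(i,j)$ and is at most $2|w_k(e_0)-w_k(e_1)|$ in absolute value. Hence $\|\Xi\|_{L^2}\le4\Omega$.

Conditional on all indices being distinct, $\Xi$ is an alternating sum of four outputs, each distributed as under $\mathbb E_0$. Their variance tends to zero. Collisions have probability $O(1/m)$, so $\mathbb E|\Xi|\to0$.

Write $\psi_k=\psi_{P_k}$. From here on, sum only over $\varepsilon_m$-binary neurons. By (7), (10) and part (b),
$$\mathbb E[\Xi\mid i,j,e_0,e_0']=\frac\beta N\sum_k\mu_k\,r_{P_k}(i,j)\,\psi_k(e_0)\psi_k(e_0')+o(1)\quad\text{in }L^2 .$$
For any such neuron $k'$, multiply by the bounded function $\psi_{k'}(i)\psi_{k'}(j)\psi_{k'}(e_0)\psi_{k'}(e_0')$ and average. The additive part of $r_{P_k}$ contributes $o(1)$, because $\psi_{k'}$ has mean $o(1)$. Thus
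$$\frac\kappa N\sum_k\mu_k\langle\psi_k,\psi_{k'}\rangle^4\to0\qquad\text{uniformly in }k'.$$

It follows that two independently drawn neurons have $\langle\psi_k,\psi_{k'}\rangle\to0$ in probability. For each fixed $g\ge1$,
$$\mathbb E_{i_1,\dots,i_g}\Big(\mathbb E_k\prod_{a=1}^g\psi_k(i_a)\Big)^2=\mathbb E_{k,k'}\langle\psi_k,\psi_{k'}\rangle^g\to0 .$$
The means of such products, over nonempty subsets of a tuple, determine a law on $\{u,l\}^g$. They all vanish for independent copies of $X_*$. This proves quasirandomness. ∎

### 6.3 Phase Analysis

We prove Theorem 2. Among outputs with given slope and interaction, $L$ is least at $z^{\gamma,\alpha,\kappa}$ with $\gamma=(1-\kappa)/3-\alpha$. Its value there is
$$\ell(\alpha,\kappa)=\frac{e^2}6+\frac{\delta^2}{18},\qquad e=1-2\alpha-\kappa,\quad\delta=1-\kappa .$$

In each phase we find $A,B$ such that $\|D_k\|\le1$ for every neuron and, at the claimed $(\alpha,\kappa)$,
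$$A\alpha+B\kappa=N,\qquad \lambda(A,B)=-\nabla\ell=\Big(\frac{2e}3,\ \frac e3+\frac\delta9\Big). \tag{11}$$

To see that this suffices, write $z^*=z^{\gamma,\alpha,\kappa}$ and $J^*=\ell(\alpha,\kappa)+\lambda N$. The function $L(z)+\lambda(A\alpha(z)+B\kappa(z))$ is $\|z\|_L^2$ plus an affine function. By (11) it has its minimum $J^*$ at $z^*$, so it equals $J^*+\|z-z^*\|_L^2$.

Near-minimizers have bounded cost, by comparison with the zero network. Lemma 4 therefore gives
$$J\ge J^*+\|z-z^*\|_L^2-O(m^{-1/2}).$$
Lemma 5 gives $\inf J\le J^*+O(1/d)$. Hence $\|z-z^*\|_L\to0$ and $\Omega\to N$. If $\kappa\ne0$, Theorem 1(b,c) applies.

**Binary phase.** The stated $\alpha,\kappa$ are positive and satisfy (2), since $\alpha/\kappa=px/(2q)$. Formula (9) becomes $(A,B)=\Lambda^{-1/2}(x,1)$. Direct substitution gives
$$e=\frac{px^2}\Delta,\qquad \delta=\frac{3px(2-x)}\Delta,\qquad -\nabla\ell=\frac{2px}{3\Delta}(x,1)=\lambda(q)\,(A,B).$$
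Different values of $q$ give different $z^*$, because (2) recovers $q$ from $z^*$. They cannot then share a value of $\lambda$, so the continuous map $\lambda(q)$ is injective. Its limits at $0$ and $\frac1{2n}$ are $\lambda_1$ and $0$. It is therefore the claimed bijection.

**Additive phase.** Here $e=3\lambda/\sqrt2$ and $\delta=1$. Condition (11) holds with $A=\sqrt2$ and $B=1/\sqrt2+1/(9\lambda)$. The inequality $\lambda\ge\lambda_1$ is equivalent to $B\le\sqrt{2n}$, so (7) gives $\|D_k\|\le1$.

**Constant phase.** Take $A=2/(3\lambda)$ and $B=4/(9\lambda)$. Both are at most $\sqrt2$, so (7) applies again.

**Vanishing weight decay.** Lemma 5 with $(\gamma,\alpha,\kappa)=(0,0,1)$ gives $\inf J\le\lambda N+O(1/d)=\lambda(N+o(1))$. So $L\to0$ and $\Omega\le N+o(1)$, and Theorem 1 applies. ∎

### 6.4 Circuit Efficiency

The next result quantifies the cost of sparse circuits. It also proves the error rate $s^2/d$ estimated in [1] and gives a matching lower bound, by a rank argument in the style of Welch [13].

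**Proposition 6.** *Fix $s\ge2$.*

*(a) If every neuron has at most $\eta m$ nonzero input weights, then $|\kappa(z)|\le(\sqrt\eta+O(m^{-1/2}))\,\Omega$. In particular, $\eta\to0$ and $L\to0$ force $\Omega\to\infty$.*

*(b) For Universal-AND, the random circuit of Lemma 5 has $\mathbb EL\le8(s-1)^2/d$.*

*(c) If $d\to\infty$ and $d=o(m^2)$, any map $v\mapsto y\in\mathbb R^d$ with an affine readout has $L\ge(1-o(1))\,s(s-1)/(6d)$.*

*Proof.* (a) The variable $\mathbb E[F_t\mid X_1]$ lies in $[0,1]$ and is constant on $\{X_1=0\}$. So $\|k_t\|^2\le\eta$, and Step 1 gives $\|g_{2,k}\|^2\le\eta$. Apply Lemma 4 with $(A,B)=(0,\pm1)$.

(b) Each output is an average of $d$ independent unbiased terms. When $v_i+v_j=h$, a term has second moment $p^{1-n}q^{-2}(q/p)^h\le8n^2$.

(c) For any function $y$ of $v$, let $Ty$ be the second expression in (8). Norms on pairs here run over $i\ne j$. We claim that, uniformly in $y$,
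$$\|Ty\|^2\le(1+o(1))\binom s2^{-1}\|y\|^2 .$$

Let $Y_2(i,j)$, $Y_1(i)$ and $Y_0$ be the means of $y$ given that the listed inputs are active. Each has norm at most $\|y\|$. By total probability, $Ty$ is within $O(\|y\|/m)$ in norm of $Y_2(i,j)-Y_1(i)-Y_1(j)+Y_0$.

Extend $y$ to $[m]^s$ by zero on tuples with repetitions. Off the diagonal, its conditional means are $1-O(1/m)$ times $Y_2,Y_1,Y_0$. So $Ty$ is within $O(\|y\|/m)$ of the second Hoeffding component of the extension. That component has $\binom s2$ orthogonal copies, and Bessel's inequality proves the claim.

Now expand $z_{ij}=\sum_kr_k(i,j)y_k$ in an orthonormal basis of the span of the hidden units and the constant function. The basis has at most $d+1$ elements. For uniform independent $(i,j)$ and $v$, both inputs are active with probability $O(m^{-2})$. Hence $\sum_k\|r_k\|^2=\mathbb Ez_{ij}^2\le3L+O(m^{-2})$. By Cauchy–Schwarz,
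$$\kappa(z)^2=\Big(\sum_k\langle r_k,Ty_k\rangle\Big)^2\le(1+o(1))\binom s2^{-1}(d+1)\big(3L+O(m^{-2})\big).$$
We may assume $L\le s^2/d$. Then $\kappa(z)\to1$, and the bound follows. ∎

## 7 Limitations

The theorems describe near-global minimizers. They do not show that gradient descent reaches one.

The structural results hold for fixed $s$ as $m\to\infty$, without a rate. The agreement with experiments at $m=100$ is therefore an observation, and the reported weight ratio is $-2.5$ against our limiting $-3$. Theorem 2 does not cover bounded width or $\lambda=O(1/d)$. It uses the mean square, whereas [1] describes its loss as RMS. Theorem 1(b,c) does not depend on a choice of loss.

Inputs are basis-aligned and have exactly $s$ active entries. Inputs that are themselves in superposition may lead to other circuits.

For $s\ge4$ we rely on [10], a computer-assisted preprint whose author reports a Lean formalization. The case $s=3$ needs only the classical theorem [9], and $s=2$ needs neither.

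## 8 Conclusion

In the limit studied here, weight decay below a sharp threshold forces the Binary Weighted Circuit. Its two values, their proportions, its random appearance and its four-class readout all follow from the objective. One inequality also locates the transition to an additive model.

The solution clarifies what density means in this circuit. Since $\sum_iv_i=s$, a constant can be moved between a neuron's weights and its bias, and weight decay chooses the centered version. Subtracting $u$ from the weights of the limiting neuron leaves a NOR gate on a fraction $q\le1/(2s-2)$ of the inputs. The model thus offers interpretability tools a dense weight matrix whose optimal structure is known by proof.

## A Other Considerations

### A.1 Penalized Biases

Suppose the squared biases are added to the numerator of $\Omega$. All lower bounds remain valid. In Lemma 5, the hidden biases add $O(1/m)$ to the cost. The output biases can be replaced by one constant neuron with $w=0$, at cost at most $|\gamma|m^{-1/2}$. The optimal costs thus have the same limits, and Theorems 1 and 2 continue to hold.

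### A.2 XOR and OR Circuits

Theorem 1 covers every non-constant symmetric Boolean gate on two inputs. XOR has $(\alpha,\kappa)=(1,-2)$, and OR has $(\alpha,\kappa)=(1,-1)$. The asymptotically cheapest networks for both again consist of NOR neurons, with different proportions.

At $s=3$, equation (2) gives $p=(\sqrt{17}-1)/4\approx0.781$ for XOR and $p=(13-\sqrt{41})/8\approx0.825$ for OR. We have not tested these values experimentally.
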